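# Exponential integrality gaps for small cost-independent linear and semidefinite formulations of the maximum flow blocker problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Blocker problem; Interdiction problem; Extended formulations; Integrality gap

## Abstract

The maximum flow blocker problem (FB) asks for a cheapest set of arcs whose removal leaves a maximum flow of at most Φ. Its compact integer programming model has integrality gap at most Φ+1. We prove that, in the worst case, no small formulation whose constraints are independent of the blocker costs does much better. There is a constant $C$ such that, for all integers $\ell\ge2$ and $1\le\Phi\le2^\ell$, some network with at most $\ell^C$ arcs forces a gap of at least $\Phi/\ell^C$ on every such linear or semidefinite relaxation of size at most $2^\ell$. No complexity assumption is needed. In particular, on suitable networks with $m$ arcs, size $2^{m^{\Omega(1)}}$ still leaves a gap of $2^{m^{\Omega(1)}}$, whereas the target-flow inequalities of Bentoumi, Furini, Mahjoub and Martin always give a gap of at most $m$. The bound extends to objective-independent relaxations of maximum flow interdiction and fixed-charge network flow. We also show that the Benders and compact models of the FB have the same linear relaxation.

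## 1. Introduction

Consider a directed network $N=(V,A)$ with $m$ arcs, a source $s$, a destination $t$ and positive integer capacities $c$. No arc enters $s$ or leaves $t$. A *flow* is a vector $0\le y\le c$ that is conserved at all other vertices. We write $\operatorname{val}(y)$ for its value and $\mathcal A_S(y)$ for its support.

Let the *target flow* Φ be a positive integer smaller than the maximum flow value. A *blocker policy* $x\in\{0,1\}^A$ is *feasible* if no flow of value greater than Φ survives the removal of the arcs with $x_a=1$. We denote the set of feasible policies by $X(N,c,\Phi)$. Given blocker costs $r$, the *maximum flow blocker problem* (FB) is

$$\zeta(r)=\min\{r\cdot x:\ x\in X(N,c,\Phi)\}.$$

Bentoumi et al. (2025) give integer linear programming (ILP) models for the FB and compare their linear programming (LP) relaxations. One model is compact. The others use exponentially many Benders cuts or target-flow inequalities, and the latter are NP-hard to separate. Their comparison raises the question studied here: can some other small formulation achieve the strength of the target-flow inequalities, even approximately?

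A *relaxation of size $R$* is a set $P$ with $X(N,c,\Phi)\subseteq P\subseteq[0,1]^A$ of the form

$$P=\{x:\ \exists u\ \text{ with }\ (x,u)\in\mathcal L,\ \ Z(x,u)\succeq0\}.\tag{1}$$

Here $\mathcal L$ is an affine subspace and $Z$ is an affine map into the symmetric matrices of order $R$. A diagonal $Z$ gives an LP with $R$ inequalities. The auxiliary variables, equations and real coefficients are unrestricted. The description may depend on $N$, $c$ and Φ in any way, but not on $r$. All the models of Bentoumi et al. (2025) are cost-independent in this sense.

The *integrality gap* of $P$ is

$$\operatorname{gap}(P)=\sup_r\ \frac{\zeta(r)}{\inf_{x\in P}r\cdot x},$$

where $r$ ranges over positive integer vectors. By scaling and continuity, one may equally use all real $r\ge0$ with $\zeta(r)>0$.

### 1.1. Illustration of the integrality gap

Take a single arc of capacity Φ+1. It must be blocked, yet the compact relaxation accepts $x=1/(\Phi+1)$. This is the familiar weakness of a big-M constraint, and here the inequality $x\ge1$ repairs it.

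With $m$ parallel arcs, the FB is the minimum knapsack problem. A repair is still possible: for any capacities and any fixed $\varepsilon>0$, an LP of size $m^{O(\log m)}$ has gap at most $2+\varepsilon$ (Bazzi et al., 2017). We show that general networks admit no comparable repair.

### 1.2. Related problems and literature review

In the *maximum flow interdiction problem* (FI), arcs are removed within a budget so as to minimize the remaining maximum flow. Wood (1993) gives its compact model. Altner et al. (2010) prove that the gap of this model stays unbounded after two families of valid inequalities are added. Burch et al. (2003) obtain a bicriteria guarantee from the relaxation. Chestnut and Zenklusen (2017) give a $2(|V|-1)$-approximation for undirected networks and a reduction from densest $k$-subgraph.

The gaps proved below have no counterpart in hardness of approximation. Blocking all arcs of cost at most the least threshold that yields a feasible policy is already an $m$-approximation for the FB.

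Lower bounds for arbitrary formulations rest on matrix factorizations (Yannakakis, 1991; Gouveia et al., 2013; Braun et al., 2015). They are known for constraint satisfaction (Lee et al., 2015; Kothari et al., 2017) and for perfect matching (Rothvoß, 2017; OpenAI, 2026). Further exponential bounds for approximate formulations appear in arXiv:2612.35578.

Our question requires a size bound that survives when a covering inequality is weakened by an exponential factor. Hrubeš (2020) studies such weakened slack matrices in connection with monotone circuits. The closest phenomenon that we know is due to Göös et al. (2022), who show that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponentially large coefficients. That result inspired the hypergraph of Section 3.

Our proof borrows two methods. The first is to average a semidefinite factor over configurations that leave the slack unchanged, and then apply an exact functional in the style of Grigoriev (2001). This strategy is due to OpenAI (2026); see Remark 4.5 of arXiv:2612.35578. We claim no priority for the averaging step, which Section 4 proves in the form we need. The second is the use of symmetry in sum-of-squares lower bounds, as in Potechin (2019). The new ingredients are the flow network of Section 3 and the random fractional counts of Section 5, which together produce the dependence on Φ.

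### 1.3. Contributions and outline of the paper

Section 2 proves that the Benders and compact relaxations coincide, which settles a conjecture of Bentoumi et al. (2025). It also bounds the gaps of the known models. Section 3 constructs the hard networks. Section 4 turns a small, strong relaxation into an approximate sum-of-squares identity, and Section 5 rules that identity out.

The main result is Theorem 1 in Section 6. For $\Phi\le2^\ell$, it gives a network of size polynomial in $\ell$ on which every cost-independent relaxation of size at most $2^\ell$ has gap at least $\Phi/\ell^{O(1)}$. The same section treats unit capacities, the FI and fixed-charge network flow. Section 7 discusses the scope of the results.

## 2. Strength of the known ILP models for the FB

In this section we recall three relaxations and establish the upper bounds against which our lower bound is measured.

### 2.1. The natural and compact relaxations

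Let $\mathcal P_f$ be the polytope of flows of value at least Φ+1. The Benders relaxation $P_{\rm B}$ and the target-flow relaxation $P_{\rm TF}$ consist of the points $x\in[0,1]^A$ satisfying, respectively,

$$\operatorname{val}(y)-x\cdot y\le\Phi,\qquad y\in\operatorname{ext}(\mathcal P_f),\tag{2}$$

$$\sum_{a\in\mathcal A_S(y)}x_a\ge1,\qquad y\in\operatorname{ext}(\mathcal P_f).\tag{3}$$

The support of any $y\in\mathcal P_f$ contains the support of an extreme point, so (3) extends to all of $\mathcal P_f$.

The compact relaxation $P_{\rm C}$ is the projection on $x$ of the following system, with all variables in $[0,1]$:

$$c\cdot\mu\le\Phi,\qquad \gamma_t-\gamma_s\ge1,\qquad \mu_{uv}+x_{uv}\ge\gamma_v-\gamma_u\quad\text{for }(u,v)\in A.\tag{4}$$

### 2.2. Comparison of the relaxations

**Proposition 1.** *For every instance, $P_{\rm B}=P_{\rm C}$.*

**Proof.** For $x\in[0,1]^A$, let $\vartheta(x)$ be the maximum of $\operatorname{val}(y)-x\cdot y$ over all flows. It is attained at a vertex of the flow polytope, and such a vertex is integral. This vertex either has value at most Φ or is an extreme point of $\mathcal P_f$. Hence $x\in P_{\rm B}$ if and only if $\vartheta(x)\le\Phi$.

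By LP duality,

$$\vartheta(x)=\min\{c\cdot\mu:\ \mu\ge0,\ \gamma_s=0,\ \gamma_t=1,\ \mu_{uv}+x_{uv}\ge\gamma_v-\gamma_u\}.$$

Truncating first $\gamma$ and then $\mu$ to $[0,1]$ preserves feasibility and does not increase the objective. Thus $\vartheta(x)\le\Phi$ is also equivalent to $x\in P_{\rm C}$. □

Bentoumi et al. (2025) conjecture that the compact relaxation is at least as strong as the Benders relaxation, and Proposition 1 confirms this. It also shows that the strict improvements reported in their Proposition 7 and in the second half of their Proposition 8 cannot hold. In the latter example, Φ=1, the maximum flow is 3, and $x$ equals $13/20$ on three unit-capacity arcs and zero elsewhere. This point violates (2), since $3-39/20>1$.

The first part of the next proof follows the rounding idea of Burch et al. (2003).

**Proposition 2.** *For every instance, $\operatorname{gap}(P_{\rm C})\le\Phi+1$ and $\operatorname{gap}(P_{\rm TF})\le m$.*

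**Proof.** Let $(x,\mu,\gamma)$ satisfy (4). Draw $\lambda$ uniformly from $[0,1)$ and consider the $s$–$t$ cut defined by $\{v:\gamma_v\le\lambda\}$. An arc $a$ belongs to it with probability at most $x_a+\mu_a$. Block each arc of the cut with probability $x_a/(x_a+\mu_a)$.

The expected cost is at most $r\cdot x$, and the expected remaining capacity of the cut is at most Φ. This capacity is an integer, so it is at most Φ with probability at least $1/(\Phi+1)$. Hence $r\cdot x\ge\zeta(r)/(\Phi+1)$.

For $x\in P_{\rm TF}$, block all arcs with $x_a\ge1/m$. This policy is feasible by (3) and costs at most $m\,r\cdot x$. □

## 3. A family of hard networks for the FB

In this section we describe a counting problem on a hypergraph and encode it in the flows and blocker policies of a network. Fix integers $\ell\ge2$ and $\Phi\le2^\ell$, and set

$$D=6\ell,\quad J=4D^2,\quad \Delta=16J^2D^2,\quad k=J\Delta,$$

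$$b=8k(\ell+1),\quad p=b^{22}+1,\quad \nu=2bp^2 .$$

All these numbers are polynomial in $\ell$, and $p$ is odd. Until Section 6 we assume $\Phi\ge2\nu$. Let $L$ be the largest integer with $\nu2^L\le\Phi$, so that $1\le L\le\ell$.

### 3.1. A hypergraph of carries

The ground set $W$ is the disjoint union of *sender* classes $S_0,\dots,S_L$ and *receiver* classes $T_0,\dots,T_L$. Each class has $4k$ elements, except that $T_0$ has $2k$. Elements of $S_j\cup T_j$ have *weight* $2^j$. The hyperedges are all sets of the following types:

- a *$j$-pair*, for $0\le j\le L$, has one element of $S_j$ and one of $T_j$;
- a *$j$-carry*, for $0\le j\le L$, has two elements of $S_j$ and, if $j<L$, one element of $T_{j+1}$;
- a *$j$-singleton*, for $1\le j\le L$, has one element of $T_j$.

We have $|W|\le b$, and every element lies in at most $b^2$ hyperedges.

A *matching* is a set of disjoint hyperedges. For a perfect matching $z$, let $z_v$ be the hyperedge covering $v$, and let $\kappa_j=\kappa_j(z)$ be the number of $j$-carries. Counting the elements of each class gives $\kappa_0=k$. It also determines the number $n_\theta(\kappa)$ of hyperedges of each type $\theta$ from $\kappa=(\kappa_1,\dots,\kappa_L)$:

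$$n_{j\text{-pair}}=4k-2\kappa_j,\qquad n_{j\text{-carry}}=\kappa_j,\qquad n_{j\text{-singleton}}=2\kappa_j-\kappa_{j-1}.\tag{5}$$

Conversely, every integer vector that makes these numbers nonnegative comes from a perfect matching. This includes every point of the grid $\mathcal G=\{k,\dots,2k\}^L$.

The inequalities $\kappa_j\ge\kappa_{j-1}/2$ force $\kappa_L\ge1$ over the integers, but only $\kappa_L\ge k2^{-L}$ over the reals. This difference will become the integrality gap.

### 3.2. The network, its flows and its blocker policies

For each $v\in W$ we create *outer* vertices $(i,\alpha)$ with $0\le i<p$, and *inner* vertices $(i,\alpha)'$ with $1\le i<p$, where $\alpha\in\mathbb Z_p$. They all have the weight of $v$. For a sender, the outer vertices are *supply* vertices and the inner vertices are *demand* vertices. For a receiver the roles are reversed. The arcs are:

- an arc from $s$ to each supply vertex and from each demand vertex to $t$, with the weight of that vertex as capacity;
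- a *middle arc* of capacity Φ+1 from each supply vertex to each demand vertex and to $t$;
- an arc $(s,t)$, with capacity chosen so that the arcs leaving $s$ have total capacity Φ+1.

There are fewer than $\nu$ vertices besides $s$ and $t$. Hence $m\le\nu^2$. The total supply is at most $\nu2^L\le\Phi$, so the capacity of $(s,t)$ is positive.

**Flows.** A *wiring* $\sigma_v$ of $v$ consists of a permutation $\pi$ of $\{0,\dots,p-1\}$, signs $\eta_i\in\{-1,1\}$ and shifts $\omega_i\in\mathbb Z_p$, for $0\le i<p$. For $i\ge1$, it *links* the inner vertex $(i,\alpha)'$ with the outer vertex $(\pi(i),\eta_i\alpha+\omega_i)$.

The remaining outer vertex $(\pi(0),\eta_0\alpha+\omega_0)$ is called *port $\alpha$*. Fix distinct labels $\alpha_v(e)\in\mathbb Z_p$ for the hyperedges $e\ni v$. Port $\alpha_v(e)$ is the *port of $e$ at $v$*.

A tuple $\sigma=(\sigma_v)_{v\in W}$ defines a flow $y^\sigma$. All arcs leaving $s$ are saturated, and each supply vertex forwards its supply along one middle arc:

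- a linked supply vertex sends it to its partner;
- the port of $e$ at a sender sends it to the port of $e$ at the receiver of $e$, if $e$ has a receiver;
- every other port of a sender sends it to $t$.

Each demand vertex receives either its weight or nothing, and forwards this to $t$. For a carry, this uses $2^j+2^j=2^{j+1}$. Thus $y^\sigma$ is a flow of value Φ+1.

**Policies.** A *marking* of $v$ is a vector $\tau_v=(\tau_0,\dots,\tau_{p-1},\tau'_1,\dots,\tau'_{p-1})\in\mathbb Z_p^{2p-1}$. It marks the vertices $(i,\tau_i)$ and $(i,\tau'_i)'$. The destination is never marked. For $\tau=(\tau_v)_{v\in W}$, the policy $x^\tau$ blocks every middle arc with a marked tail and an unmarked head.

**Proposition 3.** *Every policy $x^\tau$ is feasible.*

**Proof.** Each element has $p$ marked outer vertices and $p-1$ marked inner vertices. So the marked supply exceeds the marked demand by the total weight of the senders minus that of the receivers, which is $2k$.

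Consider the cut defined by $s$ and the marked vertices. All its middle arcs are blocked. Its other arcs have total capacity Φ+1, minus the marked supply, plus the marked demand. This equals $\Phi+1-2k\le\Phi$. □

We study the matrix

$$M(\sigma,\tau)=\sum_{a\in\mathcal A_S(y^\sigma)}x^\tau_a ,$$

whose entries lie between 1 and $m$.

### 3.3. Sampling a policy from a flow

Given a wiring $\sigma_v$ and a hyperedge $e\ni v$, we draw a marking of $v$ as follows. Put $\tau'_0=\alpha_v(e)$, choose $\tau'_1,\dots,\tau'_{p-1}$ independently and uniformly, and set

$$\tau_{\pi(i)}=\eta_i\tau'_i+\omega_i,\qquad 0\le i<p.$$

We write $\mathbb E[\,\cdot\mid\sigma_v,e]$ for the resulting expectation. For a perfect matching $z$, the notation $\mathbb E[\,\cdot\mid\sigma,z]$ refers to doing this independently for every $v$, with $e=z_v$.

In such a sample, two linked vertices are either both marked or both unmarked. The only marked port at $v$ is the port of $z_v$. Hence the blocked arcs used by $y^\sigma$ are exactly the arcs to $t$ from the marked ports of senders covered by $L$-carries. With probability one,

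$$M(\sigma,\tau)=2\kappa_L(z).\tag{6}$$

The next proposition shows that, for a typical wiring, the average of a fixed function of the marking hardly depends on $e$. Unconditioned expectations over wirings and markings are uniform.

**Proposition 4.** *For every real function $f$ of $\tau_v$ and every $e\ni v$,*

$$\mathbb E_{\sigma_v}\big(\mathbb E[f\mid\sigma_v,e]-\mathbb Ef\big)^2\le\frac1p\,\mathbb Ef^2 .$$

**Proof.** We may assume $\mathbb Ef=0$. Let $\chi(\alpha)=\exp(2\pi\mathrm i\alpha/p)$, and expand

$$f=\sum_{\xi\in\mathbb Z_p^p,\ \xi'\in\mathbb Z_p^{p-1}}\hat f(\xi,\xi')\,\chi\Big(\sum_{i\ge0}\xi_i\tau_i+\sum_{i\ge1}\xi'_i\tau'_i\Big).$$

The conditional expectation of a character vanishes unless

$$\xi'_i=-\eta_i\xi_{\pi(i)}\quad\text{for all }i\ge1.\tag{7}$$

When (7) holds, it equals $\chi(\xi_{\pi(0)}\eta_0\alpha_v(e))\,\chi(\sum_i\xi_{\pi(i)}\omega_i)$. For fixed $\pi$ and $\eta$, condition (7) determines $\xi'$ from $\xi$, and different vectors $\xi$ give orthonormal functions of $\omega$. Therefore

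$$\mathbb E_{\sigma_v}\big(\mathbb E[f\mid\sigma_v,e]\big)^2=\sum_{\xi,\xi'}|\hat f(\xi,\xi')|^2\,\Pr_{\pi,\eta}[(7)\text{ holds}].$$

Let $h$ be the number of nonzero entries of $\xi$.

- If $h=0$, then (7) forces $\xi'=0$, and $\hat f(0,0)=0$.
- If $0<h<p$, then (7) determines the uniformly random $h$-set $\{i:\xi_{\pi(i)}\ne0\}$. Its probability is at most $1/\binom ph\le1/p$.
- If $h=p$, then, for each $\pi$, (7) determines $p-1$ signs, because $p$ is odd. Its probability is at most $2^{1-p}\le1/p$.

Parseval's identity completes the proof. □

## 4. From small relaxations to sums of squares

In this section we show that a small relaxation implying weakened target-flow inequalities yields an approximate low-degree certificate for a lower bound on $\kappa_L$.

### 4.1. Semidefinite factorizations

A *factorization of order $\rho$* writes the entries of a matrix as $\operatorname{tr}(U_iY_j)$, where $U_i$ and $Y_j$ are positive semidefinite of order $\rho$. The following fact is standard (Gouveia et al., 2013).

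**Proposition 5.** *Let $P$ have a description (1) of size $R$. If $x^j\in P$ and the affine functions $f_i$ are nonnegative on $P$, then the matrix $(f_i(x^j))$ has a factorization of order at most $R+1$.*

**Proof.** Take a feasible point of (1) at which $Z$ has maximum rank. By convexity, the range of $Z$ there contains its range at every feasible point. Restrict to the affine hull of the feasible set and compress $Z$ to this range. The description is now strictly feasible.

Semidefinite duality gives $f_i=\operatorname{tr}(U_iZ)+\lambda_i$ on that hull, with $U_i\succeq0$ and $\lambda_i\ge0$. Evaluate $Z$ at a lift of $x^j$, and use one more diagonal entry for the constant. □

### 4.2. Averaging the factors

A function on perfect matchings has *degree at most $d$* if it is a linear combination of indicators $\mathbf 1[F\subseteq z]$ of matchings $F$ with $|F|\le d$. The degree of a product is at most the sum of the degrees.

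We need an inequality of Powers–Størmer type for the Frobenius norm. For $B_1,B_2\succeq0$,

$$\|(B_1-B_2)^2\|_F\le\|B_1^2-B_2^2\|_F .\tag{8}$$

To prove it, let $u$ be a unit eigenvector of $B_1-B_2$ with eigenvalue $\lambda$. Then $u^\top(B_1^2-B_2^2)u=\lambda\,u^\top(B_1+B_2)u$, which has absolute value at least $\lambda^2$. Now square and sum over an orthonormal eigenbasis.

Below, $M-\varepsilon$ denotes $M$ with $\varepsilon$ subtracted from every entry.

**Proposition 6.** *Let $\varepsilon\ge0$, and suppose that $M-\varepsilon$ has a factorization of order $\rho\le2^\ell+1$. Then there are finitely many functions $g_i$ of degree at most $\ell$ such that every perfect matching $z$ satisfies*

$$\Big|2\kappa_L(z)-\varepsilon-\sum_ig_i(z)^2\Big|\le m\,2^{-\ell}b^{-2\ell}.$$

**Proof.** Write $M(\sigma,\tau)-\varepsilon=\operatorname{tr}(U_\sigma Y_\tau)$.

*Step 1: rescaling* (compare Briët et al., 2015). After compressing to its range, we may assume that $\sum_\tau Y_\tau$ is positive definite. Let $Y_*$ maximize the determinant over the convex hull of the $Y_\tau$. Replace $Y_\tau$ by $Y_*^{-1/2}Y_\tau Y_*^{-1/2}$ and $U_\sigma$ by $Y_*^{1/2}U_\sigma Y_*^{1/2}$. The maximizer is then the identity $I$.

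Differentiating the determinant in the direction $Y_\tau-I$ gives $\operatorname{tr}Y_\tau\le\rho$. Since $I$ is a convex combination of the $Y_\tau$, the trace of $U_\sigma$ is an average of entries of $M-\varepsilon$. Thus

$$\|Y_\tau\|_F\le\rho,\qquad\operatorname{tr}U_\sigma\le m .$$

*Step 2: one element.* Put $w=b^4$. For $e\ni v$, let $\varphi_v(e)$ be the vector indexed by a symbol 0 and by the hyperedges through $v$, with entry 1 at 0, entry $1/w$ at $e$, and zeros elsewhere.

Let $B$ be any function of $\tau_v$ with positive semidefinite values. Put $B_0=\mathbb EB$ and $B_e=\mathbb E[B\mid\sigma_v,e]$. Let $\Lambda$ be the block row whose block 0 is $B_0^{1/2}$ and whose block $e$ is $w(B_e^{1/2}-B_0^{1/2})$. Then $\Lambda(\varphi_v(e)\otimes I)=B_e^{1/2}$. So $B'=\Lambda^\top\Lambda$ is a positive semidefinite function of $\sigma_v$ satisfying

$$(\varphi_v(e)\otimes I)^\top B'\,(\varphi_v(e)\otimes I)=B_e\qquad\text{for all }e\ni v.\tag{9}$$

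By (8),

$$\|B'\|_F=\|\Lambda\Lambda^\top\|_F\le\|B_0\|_F+w^2\sum_{e\ni v}\|B_e-B_0\|_F .$$

Apply Proposition 4 to each entry of $B$ and use Minkowski's inequality. Since $w^2b^2p^{-1/2}\le1/b$, we obtain

$$\big(\mathbb E\|B'\|_F^2\big)^{1/2}\le(1+1/b)\,\big(\mathbb E\|B\|_F^2\big)^{1/2}.\tag{10}$$

*Step 3: all elements.* Start from $Y_\tau$ and apply Step 2 to the elements of $W$ in turn. At each stage, the current matrix depends on the wirings of the treated elements and the markings of the untreated ones. When treating $v$, hold all these variables except $\tau_v$ fixed.

The vectors $\varphi$ introduced earlier do not depend on $\tau_v$, so averaging over $\tau_v$ commutes with multiplication by them. The identities (9) therefore compose. The bounds (10), squared and averaged over the fixed variables, also compose, and $(1+1/b)^b\le3$. We end with matrices $\Gamma_\sigma\succeq0$, independent of $z$, such that

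$$\mathbb E[Y_\tau\mid\sigma,z]=(\varphi(z)\otimes I)^\top\Gamma_\sigma(\varphi(z)\otimes I),\qquad\mathbb E_\sigma\|\Gamma_\sigma\|_F\le3\rho,$$

where $\varphi(z)=\bigotimes_v\varphi_v(z_v)$. Define a symmetric matrix $Q$ by

$$\psi^\top Q\psi=\mathbb E_\sigma\operatorname{tr}\big(U_\sigma(\psi\otimes I)^\top\Gamma_\sigma(\psi\otimes I)\big).$$

Then $0\preceq Q\preceq3m\rho I$. By (6),

$$\varphi(z)^\top Q\varphi(z)=2\kappa_L(z)-\varepsilon .$$

*Step 4: truncation.* The vector $\varphi(z)$ has one nonzero coordinate for each $W'\subseteq W$. That coordinate has index $z_v$ at each $v\in W'$ and index 0 elsewhere, and its value is $w^{-|W'|}$. Let $\varphi'(z)$ keep only the coordinates with $|W'|\le\ell$.

Each coordinate of $\varphi'$ has degree at most $\ell$. The same is then true of the coordinates $g_i$ of $Q^{1/2}\varphi'$. Moreover,

$$\|\varphi-\varphi'\|^2\le\sum_{j>\ell}b^jw^{-2j}\le b^{-6\ell},\qquad\|\varphi'\|\le\|\varphi\|\le3/2 .$$

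The error is $|(\varphi-\varphi')^\top Q(\varphi+\varphi')|\le9m\rho\,b^{-3\ell}\le m2^{-\ell}b^{-2\ell}$. □

## 5. A lower bound for sums of squares

In this section we evaluate the identity of Proposition 6 at random fractional numbers of carries. Their distribution makes $\kappa_L$ exponentially small on average, while squares keep a nonnegative mean.

### 5.1. Fractional numbers of carries

Write $(\lambda)_f=\lambda(\lambda-1)\cdots(\lambda-f+1)$, with $(\lambda)_0=1$, and extend (5) to real vectors.

Define a random vector $K=(K_1,\dots,K_L)$ by $K_0=k$ and $K_j=(K_{j-1}+u_j)/2$. Given the past, $u_j$ is uniform on $\{\Delta,2\Delta,\dots,J\Delta\}$ with probability $K_{j-1}/(kL)$, and is zero otherwise. Since $J\Delta=k$, we always have $K\in[0,k]^L$.

**Proposition 7.** *We have $\mathbb EK_L\le3k2^{-L}$. Moreover, for every polynomial $h$ of degree at most $\ell$ and all integers $f_\theta\ge0$ with $\sum_\theta f_\theta\le3\ell$,*

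$$\mathbb E\Big[h(K)^2\prod_\theta\big(n_\theta(K)\big)_{f_\theta}\Big]\ge0 .\tag{11}$$

**Proof.** The first claim follows from $\mathbb E[K_j\mid K_{j-1}]\le\frac12(1+1/L)K_{j-1}$.

For the second, let $f_j$ and $i_j$ be the exponents of the $j$-carries and $j$-singletons. Let $G_L$ be the product of $h^2$, of $(k)_{f_0}$ and of the factors belonging to pairs. It is nonnegative on $[0,k]^L$, because $4k-2\kappa_j\ge2k$ there.

For $j=L,\dots,1$, put

$$\lambda=\kappa_{j-1},\qquad\psi(u)=\Big(\frac{\lambda+u}2\Big)_{f_j}(u)_{i_j},\qquad H(u)=G_j\Big(\kappa_1,\dots,\kappa_{j-1},\frac{\lambda+u}2\Big),$$

and define

$$G_{j-1}(\kappa_1,\dots,\kappa_{j-1})=\Big(1-\frac\lambda{kL}\Big)\psi(0)H(0)+\frac{\lambda}{kLJ}\sum_{i=1}^J\psi(i\Delta)H(i\Delta).\tag{12}$$

Then $G_0$ is the expectation in (11). Each step raises the degree by at most $f_j+1$, so every $G_j$ is a polynomial of degree at most $5\ell+L\le D$. We show by downward induction that $G_j\ge0$ on $[0,k]^j$.

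Assume this for $G_j$ and fix a point of $[0,k]^{j-1}$. Then $H\ge0$ on $[0,k]$. All the values $\psi(i\Delta)$ are positive, so only the case $\psi(0)<0$ needs attention. In that case $i_j=0$, $f_j\ge2$ and $\lambda/2<f_j-1$. The first term of (12) is therefore at least

$$-\tfrac\lambda2\,D^{f_j-1}H(0).$$

Let $H^*$ be the maximum of $H$ on $[0,k]$. Markov's inequality for polynomials gives $|H'|\le2D^2H^*/k$ on this interval. A maximizer lies within $\Delta=k/(4D^2)$ of some point $i\Delta$ with $1\le i\le J$. At that point $H(i\Delta)\ge H^*/2\ge H(0)/2$. Also,

$$\psi(i\Delta)\ge(\Delta/4)^{f_j}\ge\Delta J^2D^2\cdot D^{f_j-2}\ge kLJ\,D^{f_j-1}.$$

The corresponding term of (12) is at least $\frac\lambda2D^{f_j-1}H(0)$. It compensates for the first term, so $G_{j-1}\ge0$. □

### 5.2. Nonnegativity on squares

Let $\mathfrak S$ be the group of permutations of $W$ that preserve every class. It acts transitively on the matchings with prescribed numbers of hyperedges of each type.

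For $\kappa\in\mathcal G$, let $z$ be a uniform perfect matching with carry vector $\kappa$. It contains $\prod_\theta\binom{n_\theta(\kappa)}{f_\theta}$ matchings with type counts $(f_\theta)$. By symmetry, each matching $F$ with these counts satisfies

$$\Pr\nolimits_\kappa[F\subseteq z]=d_F\prod_\theta\big(n_\theta(\kappa)\big)_{f_\theta},\tag{13}$$

where $d_F>0$ does not depend on $\kappa$.

Consequently, if $g$ has degree at most $2\ell$, its mean $\mathbb E_\kappa g$ agrees on $\mathcal G$ with a polynomial $\overline g(\kappa)$ of degree at most $2\ell$. This polynomial is unique, since polynomials of degree at most $k$ that agree on $\mathcal G$ are equal.

**Proposition 8.** *Every function $g$ of degree at most $\ell$ satisfies $\mathbb E\,\overline{g^2}(K)\ge0$.*

**Proof.** Give the space of such functions the inner product $\sum_zg(z)g'(z)$. Both this product and the form $(g,g')\mapsto\mathbb E\,\overline{gg'}(K)$ are invariant under $\mathfrak S$. The form is thus represented by a symmetric operator commuting with $\mathfrak S$.

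Suppose that this operator has a negative eigenvalue. The orthogonal projection on its eigenspace also commutes with $\mathfrak S$. It maps some indicator $\mathbf 1[F_0\subseteq z]$ with $|F_0|\le\ell$ to a nonzero function $g$. Then $\mathbb E\,\overline{g^2}(K)<0$. Furthermore, $g$ is invariant under all permutations in $\mathfrak S$ that fix the set $W_0=\bigcup F_0$ pointwise, and $|W_0|\le3\ell$.

Let $\mathcal F$ consist of the matchings that cover $W_0$ and whose hyperedges all meet $W_0$. Every perfect matching contains exactly one $F\in\mathcal F$, and $|F|\le3\ell$.

Two perfect matchings that contain $F$ and have the same carry vector differ by a permutation in $\mathfrak S$ fixing $\bigcup F$ pointwise. Hence $g$ is constant on them, with value $\mathbb E_\kappa[g\mid F\subseteq z]$.

By (13), the conditional probability of $F'\subseteq z$ given $F\subseteq z$ is either identically zero or a constant multiple of $\prod_\theta(n_\theta(\kappa)-f_\theta)_{f'_\theta}$. Here $f$ and $f'$ are the type counts of $F$ and $F'\setminus F$. So there is a polynomial $h_F$ of degree at most $\ell$ such that the common value of $g$ is $h_F(\kappa)$ whenever $\Pr_\kappa[F\subseteq z]>0$. On $\mathcal G$ we therefore have

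$$\overline{g^2}(\kappa)=\sum_{F\in\mathcal F}d_F\,h_F(\kappa)^2\prod_\theta\big(n_\theta(\kappa)\big)_{f_\theta(F)} .$$

Both sides have degree at most $5\ell\le k$, so the identity holds for all real $\kappa$. Proposition 7 now gives $\mathbb E\,\overline{g^2}(K)\ge0$, a contradiction. □

### 5.3. The factorization bound

**Proposition 9.** *If $\varepsilon\ge0$ and $M-\varepsilon$ has a factorization of order at most $2^\ell+1$, then $\varepsilon<2\nu^2/\Phi$.*

**Proof.** Take the functions $g_i$ of Proposition 6. The polynomial

$$E(\kappa)=2\kappa_L-\varepsilon-\sum_i\overline{g_i^2}(\kappa)$$

has degree at most $2\ell$ and satisfies $|E|\le\delta:=m2^{-\ell}b^{-2\ell}$ on $\mathcal G$. Newton's interpolation formula gives

$$E(\kappa)=\sum_{f\in\mathbb N^L,\ |f|\le2\ell}E_f\prod_{j=1}^L\binom{\kappa_j-k}{f_j},$$

where $|f|=\sum_jf_j$ and $E_f$ is the mixed forward difference of order $f$ at $(k,\dots,k)$. These differences involve only points of $\mathcal G$, so $|E_f|\le2^{|f|}\delta$.

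The sum has at most $(L+1)^{2\ell}$ terms. For $\kappa_j\in[0,k]$, the $j$th binomial coefficient has absolute value at most $k^{f_j}$. Hence, on $[0,k]^L$,

$$|E|\le\big(2k(L+1)\big)^{2\ell}\delta\le m2^{-\ell}.$$

Take the expectation at $K$ and use Propositions 7 and 8. Since $\Phi<\nu2^{L+1}$ and $\Phi\le2^\ell$,

$$\varepsilon\le6k2^{-L}+m2^{-\ell}<\frac{12k\nu+m}{\Phi}\le\frac{2\nu^2}{\Phi}.\qquad\square$$

## 6. Integrality gaps of arbitrary small formulations

In this section we derive the main theorem and extend it to related problems.

### 6.1. The gap for the FB

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all integers $\ell\ge2$ and $1\le\Phi\le2^\ell$, there is a network with at most $\ell^C$ arcs and integer capacities at most Φ+1 such that every cost-independent linear or semidefinite relaxation $P$ of size at most $2^\ell$ satisfies*

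$$\operatorname{gap}(P)\ge\Phi/\ell^C .$$

*More precisely, there are a point $x\in P$ and a flow $y$ of value Φ+1 with $\sum_{a\in\mathcal A_S(y)}x_a\le\ell^C/\Phi$.*

**Proof.** Choose $C$ such that $2\nu^2\le\ell^C$ for all $\ell\ge2$. If $\Phi<2\nu$, a single arc of capacity Φ+1 has the required properties.

Otherwise, take the network of Section 3 and put

$$\varepsilon=\min_\sigma\ \inf_{x\in P}\sum_{a\in\mathcal A_S(y^\sigma)}x_a\ \ge0 .$$

The policies $x^\tau$ belong to $P$ by Proposition 3. Proposition 5 therefore gives a factorization of $M-\varepsilon$ of order at most $2^\ell+1$. By Proposition 9, $\varepsilon<\ell^C/\Phi$, which provides $x$ and $y$.

Let $r$ be the indicator vector of $\mathcal A_S(y)$. Every feasible policy blocks an arc of this support. Thus $\zeta(r)\ge1$, while $r\cdot x\le\ell^C/\Phi$. □

By Proposition 2, the compact model has the best possible gap on these networks, up to a factor $2\ell^C$, among all relaxations of size at most $2^\ell$. For $\Phi=2^\ell$, both the size and the gap in Theorem 1 are $2^{m^{\Omega(1)}}$, while $\operatorname{gap}(P_{\rm TF})\le m$. So on these networks no small relaxation implies the target-flow inequalities, even after their right-hand side is reduced by an exponential factor.

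### 6.2. Unit capacities

With unit capacities, $\Phi+1\le m$, so the compact model has gap at most $m$. This bound is also nearly optimal.

**Corollary 1.** *For every $\delta\in(0,1)$ there are $\delta'>0$ and arbitrarily large instances with $m$ unit-capacity arcs, parallel arcs being allowed, on which every cost-independent relaxation of size at most $2^{m^{\delta'}}$ has gap at least $m^{1-\delta}$.*

**Proof.** Let $\Phi=\lceil\ell^{3C/\delta}\rceil$, so that $2\nu\le\Phi\le2^\ell$ for large $\ell$. In the network of Section 3, replace each middle arc by $2(\Phi+1)$ unit arcs and every other arc $a$ by $c_a$ unit arcs. The new number of arcs satisfies $\Phi\le m\le4\Phi\ell^C$. Blocking all copies of the arcs blocked by $x^\tau$ gives a feasible policy $\tilde x^\tau$.

Let $r^\sigma$ equal 1 on copies of non-middle arcs, $1/(\Phi+1)$ on copies of middle arcs used by $y^\sigma$, and zero elsewhere. A policy of cost below 1 leaves enough copies to route $y^\sigma$, so $\zeta(r^\sigma)\ge1$. Also, $r^\sigma\cdot\tilde x^\tau=2M(\sigma,\tau)$.

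For a relaxation $P$ of size at most $2^\ell$, let $2\varepsilon=\min_\sigma\inf_{x\in P}r^\sigma\cdot x$. Propositions 5 and 9 give $\varepsilon<\ell^C/\Phi$. Hence

$$\operatorname{gap}(P)\ge\frac{\Phi}{2\ell^C}\ge\frac m{8\ell^{2C}}\ge m^{1-\delta}.$$

Since $m$ is polynomial in $\ell$, we have $m^{\delta'}\le\ell$ for a suitable $\delta'>0$. □

### 6.3. Interdiction and fixed-charge network flow

Consider the FI with interdiction costs $q$ and budget Ψ. By the correspondence of Bentoumi et al. (2025, Section 3.2), its optimal value is

$$\min\{c\cdot\beta:\ \beta\in X(N,q,\Psi)\},\tag{14}$$

where $\beta$ indicates the non-interdicted arcs of a cut, as in Wood's model. This is an FB with capacities $q$ and costs $c$, so the following is immediate.

**Corollary 2.** *Theorem 1 holds for relaxations of (14) whose constraints do not depend on $c$, with Ψ in place of Φ and interdiction costs in place of capacities. Corollary 1 holds for such relaxations with unit interdiction costs.*

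In *fixed-charge network flow*, one buys a cheapest set of arcs that can carry a given demand. A relaxation is a set (1) inside $[0,1]^A$ that contains the indicator vectors of all sufficient arc sets.

For demand Φ+1, the standard big-M model uses $y_a\le\min\{c_a,\Phi+1\}\,x_a$. Its gap is at most Φ+1, as one sees by buying the support of an integral optimal flow (compare Krumke et al., 1998).

**Corollary 3.** *On the networks of Theorem 1 with demand Φ+1, every cost-independent relaxation of fixed-charge network flow of size at most $2^\ell$ has gap at least $\Phi/\ell^C$.*

**Proof.** The claim is trivial if $\Phi<2\nu$. Otherwise, use the vectors $x^\tau$ as purchase costs. By Proposition 3, every sufficient arc set costs at least 1. The set $\mathcal A_S(y^\sigma)$ is sufficient and costs $M(\sigma,\tau)$.

Let $\varepsilon$ be the least value of the relaxation over these cost vectors. Proposition 5 factorizes the transpose of $M-\varepsilon$, and hence $M-\varepsilon$ itself. Proposition 9 gives $\varepsilon<\ell^C/\Phi$. □

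## 7. Conclusion

The gap of the compact FB model grows linearly with the target flow. We have shown that, in the worst case and up to a polynomial factor, every cost-independent linear or semidefinite formulation within the size range of Theorem 1 shares this defect. The Benders cuts add nothing to the compact relaxation. The target-flow inequalities, in contrast, can be exponentially stronger than all these formulations. This gives a reason to generate them dynamically despite the hardness of their separation.

The result is asymptotic. Our parameters give $\nu^2=O(\ell^{810})$, and we have not tried to reduce the exponent. The result does not cover constraints chosen after the costs are known, and it does not bound the size of branch-and-cut trees. It is therefore consistent with the good computational performance reported for the compact model.

Our networks are dense. A natural next step is to determine which sparse classes, such as road and grid networks, admit small formulations with a gap independent of the capacities.
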